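# How Parsimonious Is Longitudinal Functional Data Analysis? The Worst-Case Quadratic Price of a Fixed Orthonormal Basis

Claude

*Autonomous unpublished manuscript*

## Abstract

A common model for longitudinal functional data expands each curve in a time-invariant orthonormal basis, and then expands each time-varying coefficient in its own principal components. The size of the model is the total number $N$ of second-stage scores. We ask whether one basis can always be nearly optimal at all sizes, as the Karhunen–Loève basis is for independent curves. The answer is no, and the worst-case price is quadratic. For an explicit Gaussian process with analytic covariance, bases tuned to $N$ have mean square error $O(Ne^{-N})$, while every fixed orthonormal basis has error above $e^{-C\sqrt N}$ for infinitely many $N$. When there is no smooth visit-level error, the marginal eigenbasis with $N^2$ scores is within a factor two of the best error with $N$ scores. We show that no rule for choosing a fixed basis can guarantee a bounded error ratio with $cN^2$ scores if $c<1/2$. We also find the exact worst-case rate of the marginal eigenbasis under mixed smoothness of orders $\alpha$ along the curve and $\beta$ in time, for $\beta\ne\alpha(2\alpha+1)$. This rate is optimal above that boundary and polynomially slower below it. All results concern approximation at the population level.

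## 1 Introduction

Longitudinal functional data arise when a curve is recorded for each subject at each of several visits, as in imaging studies of disease progression. The underlying process has two arguments, the location $s$ along the curve and the visit time $T$, so its covariance has four. Several ways of reducing it are in use; see Greven et al. (2010), Chen and Müller (2012), Park and Staicu (2015) and Chen, Delicado and Müller (2017).

Our question comes from the model of Park and Staicu (2015), which approximates the deviation of a subject from the mean by

$$
X(s,T)\approx\sum_{k}\sum_{l=1}^{L_k}\zeta_{kl}\,\psi_{kl}(T)\,\phi_k(s). \tag{1}
$$

Here $\{\phi_k\}$ is the eigenbasis of a marginal covariance, and the $\psi_{kl}$ are the principal components of the $k$th time-varying coefficient. The basis is selected once, and the truncation is selected afterwards. The marginal eigenbasis is optimal when one counts the functions $\phi_k$. However, each subject is described by $N=\sum_kL_k$ scores, and a basis that is best for the first count need not be good for the second.

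Available results on the total count are of two kinds. The first kind gives conditions under which little is lost. Chen, Delicado and Müller (2017) bound the excess error of the marginal expansion by a fraction of the total variance, and Lynch and Chen (2018) show that under weak separability it is the full Karhunen–Loève (KL) expansion. The second kind comes from tensor approximation, where (1) is a block term decomposition (De Lathauwer, 2008) with one orthogonal factor. The marginal eigenbasis is then a factor of the higher-order singular value decomposition, whose quasi-optimality at prescribed multilinear ranks is due to De Lathauwer et al. (2000) and was shown to be tight by Fahrbach and Ghadiri (2025). Kolda (2003) showed that best orthogonal tensor approximations need not be truncations of one expansion. These results leave room for some better basis to be within a constant factor of optimal at every $N$.

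In this paper we show that such a basis need not exist, and we determine the order of the worst-case loss. Every fixed orthonormal basis, even one chosen with full knowledge of the covariance, can be forced to use order $N^2$ scores where a basis tuned to $N$ uses $N$. This happens for an explicit analytic process (Theorem 2), and for another smooth process the loss is at least $(1/2-o(1))N^2$ along a subsequence (Theorem 3). Without smooth visit-level error, the marginal eigenbasis needs at most $N^2$ scores to come within a factor two in error (Theorem 1). Its worst-case size is therefore within a factor two of the best possible among fixed bases. To our knowledge, these are the first lower bounds on the size of (1) that apply to all orthonormal bases.

We also study polynomial rates. A loss in the exponent can be unavoidable there too (Theorem 4). Under mixed smoothness, by contrast, a fixed basis attains the optimal worst-case rate, but the marginal eigenbasis does so only when the process is much smoother in time than along the curve (Theorem 5). Earlier rates for singular value and tensor expansions of smooth functions, such as those of Griebel, Harbrecht and Schneider (2023), bound ranks. Theorem 5 gives the sharp number of scores in the marginal basis itself.

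Section 2 defines the size and the error of the model. Section 3 states the results, and Section 4 discusses what remains open. The proofs are in the Appendix.

## 2 Modeling longitudinal functional data with $N$ scores

Let $Y_{ij}(s)=\mu(s,T_{ij})+X_i(s,T_{ij})+\epsilon_{ij}(s)$ be the $j$th curve of subject $i$, with $s,T_{ij}\in[0,1]$. We take the visit times to be uniform. A general sampling density $g$ is covered by using the inner product of $L^2(g)$ in both stages. The following assumptions hold throughout.

**(A1.)** The $X_i$ are copies of a zero-mean random element $X$ of $L^2([0,1]^2)$ with $\mathrm E\|X\|^2<\infty$.

**(A2.)** The errors are independent of the $X_i$, and their smooth component has a trace-class covariance operator $\Gamma$.

The marginal covariance of $X$ is $\Sigma(s,s')=\int\mathrm E\{X(s,T)X(s',T)\}\,dT$. The *marginal eigenbasis* $\Phi^\circ$ is an orthonormal eigenbasis of $\Xi=\Sigma+\Gamma$, with the positive eigenvalues taken in decreasing order. Functions in the null space of $\Xi$ carry no variance and play no role. We write $\lambda_k(\cdot)$ and $\sigma_k(\cdot)$ for the $k$th largest eigenvalue and singular value.

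For $\phi\in L^2[0,1]$, let $\eta_1(\phi)\ge\eta_2(\phi)\ge\cdots$ be the eigenvalues of the covariance of the coefficient process $\xi_\phi(T)=\int X(s,T)\phi(s)\,ds$. For an orthonormal basis $\Phi=\{\phi_k\}$, the smallest mean square error of (1) with $N$ scores is

$$
\mathcal E_N(\Phi)=\min_{\sum_kL_k\le N}\ \sum_k\sum_{l>L_k}\eta_l(\phi_k). \tag{2}
$$

This is the sum of all the $\eta_l(\phi_k)$ except the $N$ largest. A lower bound on it applies to every rule for selecting the $L_k$. Our benchmark is

$$
\mathcal E_N^*=\inf_\Phi\mathcal E_N(\Phi),
$$

in which the basis is still time-invariant and orthonormal, but may depend on $N$.

Three standard facts will be used repeatedly.

1. By optimality of the KL expansion, $\mathcal E_N(\Phi)$ is at most the error of any approximation of the form (1) with $N$ terms, whatever its random coefficients and time functions.
2. If $\xi_\phi=\sum_{a,b}M_{ab}\zeta_av_b$, with $\zeta_a$ uncorrelated of unit variance and $v_b$ orthonormal, then $\eta_l(\phi)=\sigma_l(M)^2$.
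3. Adding an independent zero-mean process to $X$ cannot decrease any $\eta_l(\phi)$, and so cannot decrease $\mathcal E_N(\Phi)$.

Below, $u_0=1$ and $u_m(s)=\sqrt2\cos(\pi ms)$ form the cosine basis, and the variables $\zeta$ in all examples are independent standard normal.

## 3 Theoretical properties

### 3.1 The marginal eigenbasis at most squares the size

We begin with the upper bound. It adapts the argument of De Lathauwer et al. (2000) to allow for $\Gamma$.

**Theorem 1.** *Assume (A1.) and (A2.). For all integers $N\ge1$ and $J\ge0$,*

$$
\mathcal E_{N(N+J)}(\Phi^\circ)\le2\mathcal E_N^*+\sum_{j>J}\lambda_j(\Gamma).
$$

*In particular, $\mathcal E_{N^2}(\Phi^\circ)\le2\mathcal E_N^*$ when $\Gamma=0$.*

### 3.2 No fixed basis avoids the square

Consider the Gaussian process

$$
X(s,T)=\sum_{a,b\ge0}e^{-(a+b)}\,\zeta_a\,u_{a+b}(s)\,u_b(T). \tag{3}
$$

Its covariance is real analytic, since the coefficients decay geometrically.

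**Theorem 2.** *For the process (3) there is an absolute constant $C$ such that:*

*(i) $\mathcal E_N^*\le CNe^{-N}$ for all $N\ge1$;*

*(ii) every orthonormal basis $\Phi$ of $L^2[0,1]$ has $\mathcal E_N(\Phi)>e^{-C\sqrt N}$ for infinitely many $N$;*

*(iii) if $\Gamma=0$, then $\log\mathcal E_N(\Phi^\circ)\sim-2\sqrt{2N}$.*

Thus exponential convergence is available when the basis is tuned to $N$, but a fixed basis converges at best root-exponentially.

The reason is as follows. If $\phi=\sum_mc_mu_m$, then $\xi_\phi$ is described by the Hankel matrix $(e^{-(a+b)}c_{a+b})$. This matrix has rank at most two when $c_m$ is a sinusoid in $m$, so a discrete Fourier basis is efficient at one prescribed resolution. But a basis that is also efficient at low resolution must contain many functions whose early coefficients are negligible. If $c_m$ is the first nonzero coefficient, the Hankel matrix has rank at least $m+1$, and these ranks add up to a square. Most of the proof consists of making this argument stable.

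The next result locates the constant in front of $N^2$ to within a factor two.

**Theorem 3.** *There is a Gaussian process with infinitely differentiable covariance such that, for every orthonormal basis $\Phi$ and every $0<c<1/2$,*

$$
\limsup_{N\to\infty}\ \mathcal E_{\lfloor cN^2\rfloor}(\Phi)\big/\mathcal E_N^*=\infty .
$$

Consider a guarantee of the form $\mathcal E_{\lfloor cN^2\rfloor}(\Phi)\le C\mathcal E_N^*$ for all large $N$. When $\Gamma=0$, the marginal eigenbasis provides it with $c=1$. No rule that assigns a basis to each covariance provides it with $c<1/2$, even if $C$ may depend on the process.

### 3.3 Polynomial rates

Suppose that $\mathcal E_N^*=O(N^{-r})$ and $\Gamma=0$. Theorem 1 gives $\mathcal E_N(\Phi^\circ)=O(N^{-r/2})$. Some loss in the exponent is unavoidable, for every $r$.

**Theorem 4.** *For each $r>0$ there is a Gaussian process satisfying (A1.) with $\mathcal E_N^*=O(N^{-r})$, for which every orthonormal basis $\Phi$ has $\limsup_NN^{2r/3}\mathcal E_N(\Phi)>0$.*

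We turn to smoothness assumptions. Fix $\alpha,\beta>0$ and orthonormal bases $\{p_a\}_{a\ge1}$ and $\{v_b\}_{b\ge1}$ of $L^2[0,1]$.

**(A3.)** $\ \sum_{a,b}a^{2\alpha}b^{2\beta}\,\mathrm E\langle X,p_a\otimes v_b\rangle^2\le1$ and $\sum_aa^{2\alpha}\langle\Gamma p_a,p_a\rangle\le1$.

For trigonometric bases, this is mixed Sobolev smoothness of order $\alpha$ in $s$ and $\beta$ in $T$.

**Theorem 5.** *Let $\beta\ne\alpha(2\alpha+1)$. Over all pairs $(X,\Gamma)$ satisfying (A1.)–(A3.),*

$$
\sup\mathcal E_N(\Phi^\circ)\asymp N^{-2\rho},\qquad
\rho=\min\Big\{\alpha,\ \frac{\beta(2\alpha+1)}{2\alpha+2\beta+1}\Big\}.
$$

*The lower bound is attained by Gaussian processes with $\Gamma=0$ for which the nonzero eigenvalues of $\Sigma$ are simple.*

For comparison, let $\Sigma_b$ be the covariance operator of the curve $\int X(\cdot,T)v_b(T)\,dT$, so that $\Sigma=\sum_b\Sigma_b$. Let $\Phi^{(\beta)}$ be an eigenbasis of the weighted marginal covariance $\sum_bb^{2\beta}\Sigma_b$. This weighting amounts to pooling time derivatives along with the curves; decompositions in such stronger norms are studied by Ali and Nouy (2020). The classical hyperbolic cross argument (Dũng, Temlyakov and Ullrich, 2018) gives the following.

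**Proposition 1.** *Over all pairs satisfying (A1.)–(A3.), both $\sup\mathcal E_N(\Phi^{(\beta)})$ and $\sup\mathcal E_N^*$ are of order $N^{-2\min(\alpha,\beta)}$ if $\alpha\ne\beta$, and of order $(N/\log N)^{-2\alpha}$ if $\alpha=\beta$.*

Hence the marginal eigenbasis is rate optimal when $\beta>\alpha(2\alpha+1)$, and polynomially slower when $\beta<\alpha(2\alpha+1)$. For $\alpha=\beta=2$ its rate is $N^{-20/9}$, against $(N/\log N)^{-4}$. In the examples that cause this loss, one direction of small variance changes over time, and the marginal eigenbasis spreads it over many static directions. The weighted basis avoids this, and it requires no knowledge of $\alpha$ or of $\{p_a\}$.

## 4 Discussion

In this paper we measured the two-stage model by the number of scores it assigns to each subject. For independent curves, one can select the basis first and the truncation later at no cost. For longitudinal functional data, this order of decisions can square the size of the model, whichever orthonormal basis is selected. When $\Gamma=0$, the marginal eigenbasis has the best worst-case order among fixed bases, although it can be improved under mixed smoothness.

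Several gaps remain. The best constant in front of $N^2$ lies between $1/2$ and $1$. The best exponent that a fixed basis can guarantee when $\mathcal E_N^*=O(N^{-r})$ lies between $r/2$ and $2r/3$. The boundary case of Theorem 5 is not treated. Finally, we have not studied estimation from sparse visits, in particular estimation of the weighted marginal covariance.

## Appendix

### Proof for Theorem 1

Take an approximation of the form (1), in any basis, with $N$ terms and error $\mathcal E$. It takes values in $U\otimes V$ for fixed subspaces $U$ and $V$ of dimension at most $N$. Hence $(P_U\otimes I)X$ and $(I\otimes P_V)X$ both have error at most $\mathcal E$, where $P_U$ and $P_V$ are the orthogonal projections.

Let $P$ project onto the first $N+J$ eigenfunctions of $\Xi$. Let $P'$ project onto the span of $U$ and the first $J$ eigenfunctions of $\Gamma$. By Ky Fan's principle,

$$
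\operatorname{tr}(I-P)\Sigma\le\operatorname{tr}(I-P)\Xi\le\operatorname{tr}(I-P')\Xi\le\mathcal E+\sum_{j>J}\lambda_j(\Gamma).
$$

The approximation $(P\otimes P_V)X$ has at most $N(N+J)$ terms in the basis $\Phi^\circ$, and its error is at most $\operatorname{tr}(I-P)\Sigma+\mathcal E$. Take the infimum over $\mathcal E$. ∎

### Proof for Theorem 2

For $\phi_k=\sum_mc_{k,m}u_m$, put $M_k=(e^{-(a+b)}c_{k,a+b})_{a,b\ge0}$. Then $\eta_l(\phi_k)=\sigma_l(M_k)^2$.

*Parts (i) and (iii).* Let $N\ge2$ and $n=\lfloor N/2\rfloor$. Take $\phi_1,\dots,\phi_n$ to be the real discrete Fourier basis of the span of $u_0,\dots,u_{n-1}$, and complete it with the remaining cosines. For $k\le n$, extend $(c_{k,m})_{m<n}$ to an $n$-periodic sequence $\tilde c_{k,m}$. This sequence is a sinusoid, so $(e^{-(a+b)}\tilde c_{k,a+b})$ has rank at most two. Its squared Hilbert–Schmidt distance from $M_k$ is $\sum_{m\ge n}(m+1)e^{-2m}\tilde c_{k,m}^2$, and $\sum_{k\le n}\tilde c_{k,m}^2=1$. Discarding the remaining cosines, we obtain

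$$
\mathcal E_{2n}^*\le2\sum_{m\ge n}(m+1)e^{-2m},
$$

which proves (i). This is the familiar evaluation and interpolation scheme for multiplying polynomials.

Next, $\Sigma=\sum_m(m+1)e^{-2m}u_m\otimes u_m$ has simple eigenvalues, and the coefficient process of $u_m$ has the eigenvalue $e^{-2m}$ with multiplicity $m+1$. So $\mathcal E_N(\Phi^\circ)=\sum_{m\ge n}(m+1)e^{-2m}$ for $N=n(n+1)/2$, which proves (iii).

*Two lemmas on Hankel operators.* Let $H=(h_{a+b})_{a,b\ge0}$ act on $\ell^2$, with $\|H\|\le1$. Put $D_t=\operatorname{diag}(e^{-ta})_{a\ge0}$ and $\sigma_l(t)=\sigma_l(D_tHD_t)$.

We use the theorem of Adamjan, Arov and Krein (1971); see Peller (2003, Chapter 4). It states that for a compact Hankel operator $G$ and $d\ge0$, there is a Hankel operator $R$ of rank at most $d$ with $\|G-R\|=\sigma_{d+1}(G)$. The lemmas are in the spirit of Gonchar (1972) on the overconvergence of rapid rational approximations.

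**Lemma 1.** *(a) If $0<t'\le t$ and $1\le r<d$, then $\sigma_d(t')\le\sigma_r(t)^{(1-r/d)t'/t}$.*

*(b) If $t>0$, $0<\kappa\le1$ and $r,d\ge1$, then $\sigma_r(t+\kappa)\le2(11/\kappa)^{2d}\{\sigma_d(t)+\sigma_r(1)\}$.*

*Proof.* (a) The exterior power $F(z)=\wedge^d(D_zHD_z)$ has entire matrix entries, and its norm is at most one for $\operatorname{Re}z\ge0$. Since $D_{iy}$ is unitary, $\|F(t+iy)\|=\prod_{l\le d}\sigma_l(t)\le\sigma_r(t)^{d-r}$. The three lines theorem gives $\sigma_d(t')^d\le\|F(t')\|\le\sigma_r(t)^{(d-r)t'/t}$.

(b) Choose a Hankel operator $R$ of rank at most $d$ with $\|D_tHD_t-R\|\le\sigma_d(t)$. The range of $R$ is invariant under the backward shift. Let $a_1,\dots,a_n$, with $n\le d$ and $|a_i|\le1$, be the eigenvalues of the backward shift on this range, and put $q(z)=\prod_i(1-a_iz)$.

Let $x$ be in the range, with generating function $x(z)=\sum_ax_az^a$. By the Cayley–Hamilton theorem, $p(z)=q(z)x(z)$ is a polynomial of degree less than $d$. The norm $\|D_\tau x\|$ is the root mean square of $x(z)$ on the circle $|z|=e^{-\tau}$. We have $|q|\ge(\kappa/2)^d$ on $|z|=e^{-\kappa}$, and $|q|\le2^d$ on $|z|=e^{-1}$. Therefore

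$$
\|D_\kappa x\|\le(2/\kappa)^d\|D_\kappa p\|\le(2e/\kappa)^d\|D_1p\|\le(11/\kappa)^d\|D_1x\|.
$$

So $D_\kappa R=WD_1R$ for an operator $W$ of norm at most $(11/\kappa)^d$. Since $R^{\mathsf T}=R$, it follows that $D_\kappa RD_\kappa=WD_1RD_1W^{\mathsf T}$. Hence

$$
\sigma_r(t+\kappa)\le\sigma_d(t)+\sigma_r(D_\kappa RD_\kappa)\le\sigma_d(t)+(11/\kappa)^{2d}\{\sigma_d(t)+\sigma_r(t+1)\}.
$$

Finally, $\sigma_r(t+1)\le\sigma_r(1)$. ∎

**Lemma 2.** *Let $\nu=64^J$ and $B=2^{16}$. Suppose that*

$$
\sigma_l(1)\le\exp(-B\nu^{1/3}l^{2/3})\qquad\text{for }l=1,64,\dots,64^J.
$$

*Then $|h_m|\le\exp(-\nu^{1/3})$ for all $m\le\nu$.*

*Proof.* For $0\le j\le J$ put

$$
\theta_j=2^{-j},\qquad t_j=\theta_j^4,\qquad d_j=2^7\nu\theta_j^5,\qquad r_j=\nu\theta_j^6.
$$

The numbers $d_j$ and $r_j$ are integers, and the hypothesis says that $\sigma_{r_j}(1)\le e^{-B\nu t_j}$. Define $B_0=B$ and

$$
B_j'=B_j-2^{10}(j+1)\theta_j,\qquad B_{j+1}=B_j'\,\frac{1-\theta_j/4}{1+\theta_j}.
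$$

The product of all the fractions is at least $e^{-2}/2>1/15$, and the subtracted terms add up to at most $2^{12}$. So $3\le B/15-2^{12}\le B_j'\le B_j\le B$.

We claim that $\sigma_{d_j}(t_j)\le e^{-B_j\nu t_j}$ for $j\le J$. This holds for $j=0$, because $d_0\ge r_0$. Suppose it holds for $j$, and apply Lemma 1(b) with $d=d_j$, $r=r_j$, $t=t_j$ and $\kappa=\theta_j^5$. Since

$$
4(11/\kappa)^{2d_j}\le(22/\kappa)^{2d_j}\le e^{8(j+1)d_j}=\exp\{2^{10}(j+1)\theta_j\,\nu t_j\},
$$

we obtain

$$
\sigma_{r_j}\big((1+\theta_j)t_j\big)\le e^{-B_j'\nu t_j}. \tag{4}
$$

If $j<J$, apply Lemma 1(a) to (4) with $d=d_{j+1}$ and $t'=t_{j+1}$. As $r_j/d_{j+1}=\theta_j/4$, this gives the claim for $j+1$.

At $j=J$ we have $r_J=1$, so (4) bounds the operator norm, and hence every entry. It gives $|h_m|e^{-2mt_J}\le e^{-3\nu t_J}$. The conclusion follows because $\nu t_J=\nu^{1/3}$. ∎

*Part (ii).* Let $A=2B$. Suppose that a basis satisfies $\mathcal E_N(\Phi)\le e^{-2A\sqrt N}$ for all $N\ge N_0\ge1$. Then for every $x>0$,

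$$
\#\{(k,l):\sigma_l(M_k)>e^{-x}\}\le x^2/A^2+N_0. \tag{5}
$$

Otherwise a truncation with $N=\max(N_0,\lceil x^2/A^2\rceil)$ scores would omit one of these pairs, and its error would exceed $e^{-2x}\ge e^{-2A\sqrt N}$.

Let $\nu=64^J$ be large. Call $k$ *exceptional* if $\sigma_l(M_k)>\exp(-B\nu^{1/3}l^{2/3})$ for some $l\in\{1,64,\dots,64^J\}$. Such a $k$ contributes at least $l$ pairs to (5) with $x=B\nu^{1/3}l^{2/3}$. So the number of exceptional indices is at most

$$
\sum_{l\in\{1,64,\dots,64^J\}}\Big(\tfrac14\nu^{2/3}l^{1/3}+\frac{N_0}{l}\Big)\le\frac\nu3+2N_0.
$$

If $k$ is not exceptional, put $h_m=\nu^{-1}e^{-m/\nu}c_{k,m}$. Then $\|H\|\le\sum_m|h_m|\le1$ by the Cauchy–Schwarz inequality, and $D_1HD_1=\nu^{-1}D_{1/\nu}M_kD_{1/\nu}$. Lemma 2 applies and gives

$$
|c_{k,m}|\le e\,\nu\exp(-\nu^{1/3})\qquad\text{for }m<\nu.
$$

Let $I$ be the set of at most $\nu^2$ indices $k$ used by the best truncation with $\nu^2$ scores. The first rows of the other matrices $M_k$ give

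$$
\sum_{k\notin I}\sum_{m<\nu}c_{k,m}^2\le e^{2\nu}\mathcal E_{\nu^2}(\Phi)\le1.
$$

Now apply Parseval's identity to $u_0,\dots,u_{\nu-1}$. Split the indices into the exceptional ones, the other ones in $I$, and the rest:

$$
\nu=\sum_k\sum_{m<\nu}c_{k,m}^2\le\Big(\frac\nu3+2N_0\Big)+e^2\nu^5\exp(-2\nu^{1/3})+1.
$$

This is false for large $\nu$. So (ii) holds with $C=2A$. ∎

### Proof for Theorem 3

For even $m$ and $0<\delta<1$, consider the process

$$
Z_{m,\delta}(s,T)=\sum_{0\le a,b<m}(\delta s)^{a+b}\zeta_au_b(T).
$$

Its curves lie in the space $\mathcal P_m$ of polynomials of degree at most $2m-2$. It is represented exactly by at most $2m^2$ terms in any orthonormal basis of $\mathcal P_m$.

*Bases tuned to $N$.* Let $1\le N\le m$. Interpolate in $s$ at the $N$ Gauss–Legendre nodes $x_k$ of $[0,1]$. The Lagrange polynomials are mutually orthogonal, by exactness of Gauss quadrature. Each $Z_{m,\delta}(x_k,T)$ is one random variable times one function of $T$, so the interpolant has $N$ terms. It reproduces all summands with $a+b<N$. Therefore, for a constant $C_m$ depending only on $m$,

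$$
\text{the interpolant has }N\text{ terms and error at most }C_m\delta^{2N}. \tag{6}
$$

*Fixed bases.* A Parseval frame of $\mathcal P_m$ is a sequence $\phi_k\in\mathcal P_m$ with $\sum_k\langle\phi_k,p\rangle^2=\|p\|^2$ for all $p\in\mathcal P_m$. We define $\mathcal E_N$ for such frames by (2).

**Lemma 3.** *Let $0<c<1/2$, $n_0\ge0$ and $f(N)=\lfloor c(N+n_0)^2\rfloor$. For all large even $m$, the process $Z_{m,\delta}$ satisfies*

$$
\lim_{\delta\to0}\ \inf_\Phi\ \max_{1\le N\le m}\delta^{-2N}\mathcal E_{f(N)}(\Phi)=\infty,
$$

*where the infimum is over Parseval frames of $\mathcal P_m$.*

*Proof.* Suppose this fails for some $m$. Then along a sequence $\delta\to0$ there are frames with $\mathcal E_{f(N)}(\Phi)=O(\delta^{2N})$ for $1\le N\le m$. Put $h_{k,j}=\int s^j\phi_k(s)\,ds$ and $M_k=(\delta^{a+b}h_{k,a+b})_{a,b<m}$. Then $|h_{k,j}|\le1$ and $\eta_l(\phi_k)=\sigma_l(M_k)^2$.

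Relabel the frames so that the best truncation with $F=f(m)$ scores uses only indices $k\le F$. For $j<m$ we then have $\sum_{k>F}h_{k,j}^2=O(\delta^{2(m-j)})\to0$. Pass to a subsequence along which the limits

$$
\bar h_{k,j}=\lim h_{k,j},\qquad w_{kl}=\lim\frac{\log\sigma_l(M_k)}{\log\delta}\in[0,\infty]
$$

exist for all $k\le F$.

By the frame property, $\sum_{k\le F}\bar h_{k,i}\bar h_{k,j}=\int s^{i+j}ds$ for $i,j<m$. This Gram matrix is positive definite, so the first $n$ columns of $(\bar h_{k,j})$ have rank $n$ for each $n\le m$. Let $\nu_k$ be the smallest $j$ with $\bar h_{k,j}\ne0$. At least $n$ indices have $\nu_k<n$, so there are distinct $k_1,\dots,k_{m/2}$ with $\nu_{k_n}+1\le n$.

Fix one of these indices $k$, and write $\nu=\nu_k$. The matrix $(h_{k,a+b})_{a,b\le\nu}$ converges to one that vanishes above its antidiagonal and equals $\bar h_{k,\nu}\ne0$ on it. Thus the leading submatrix of $M_k$ of size $\nu+1$ has determinant of exact order $\delta^{\nu(\nu+1)}$. Its smallest singular value is at least a constant times $\delta^{2\nu}$. Singular values of a submatrix do not exceed those of the whole matrix, so

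$$
\sum_{l\le\nu+1}w_{kl}\le\nu(\nu+1),\qquad w_{k,\nu+1}\le2\nu<m.
$$

Jensen's inequality gives $\sum_{l\le\nu+1}(1+w_{kl})^{-2}\ge1/(\nu+1)$. Summing over $k_1,\dots,k_{m/2}$,

$$
S:=\sum_{w_{kl}<m}(1+w_{kl})^{-2}\ge\log(m/2).
$$

On the other hand, for $1\le N\le m$ at most $f(N)$ of the $w_{kl}$ are less than $N$, because $\mathcal E_{f(N)}(\Phi)=O(\delta^{2N})$. Summation by parts gives

$$
S\le\frac{f(m)}{m^2}+\sum_{N<m}\frac{2f(N)}{N^3}\le2c\log m+C(n_0).
$$

Since $2c<1$, the two bounds are incompatible for large $m$. ∎

*Construction of the process.* Let $c_j=j/(2j+1)$. Inductively, put $n_j=\sum_{i<j}2m_i^2$, and choose $m_j$ by Lemma 3 with $c=c_j$ and $n_0=n_j$. Then choose $\delta_j$ so that the infimum in the lemma is at least $j(C_{m_j}+1)$.

Let $Z_j$ be independent versions of $Z_{m_j,\delta_j}$. Let $U_j$ map $\mathcal P_{m_j}$ isometrically onto the span of $2m_j-1$ cosines not used before. Put $X=\sum_ja_jU_jZ_j$, with $U_j$ acting on the argument $s$. Choose $a_j>0$ decreasing so fast that the covariance is infinitely differentiable and $\sum_{i>j}a_i^2\mathrm E\|Z_i\|^2\le a_j^2\delta_j^{2m_j}$.

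Represent the first $j-1$ blocks exactly, apply (6) to block $j$, and discard the rest. This gives

$$
\mathcal E^*_{N+n_j}\le a_j^2(C_{m_j}+1)\delta_j^{2N},\qquad1\le N\le m_j.
$$

For any orthonormal basis $\Phi$, the functions $U_j^*\phi_k$ form a Parseval frame of $\mathcal P_{m_j}$. Since the blocks are independent, the error of $X$ in $\Phi$ is at least $a_j^2$ times the error of $Z_j$ in this frame. Hence some $N_j>n_j$ satisfies

$$
\mathcal E_{\lfloor c_jN_j^2\rfloor}(\Phi)\ge j\,\mathcal E^*_{N_j}.
$$

The right side is positive because $X$ has infinite rank. As $c_j\to1/2$, the theorem follows. ∎

### Proof for Theorem 4

We use the theorem of Kashin (1977): there is $\kappa>0$ such that for every $K$ some orthogonal $K\times K$ matrix $W$ satisfies

$$
\|x\|_1+\|Wx\|_1\ge2\kappa\sqrt K\|x\|_2\qquad\text{for all }x\in\mathbb R^K.
$$

Put $\varepsilon=\kappa^2/4$. Call $x$ *spread* if deleting any set of at most $\varepsilon K$ coordinates leaves squared norm at least $\varepsilon\|x\|_2^2$. By the Cauchy–Schwarz inequality, $\|x\|_1\ge\kappa\sqrt K\|x\|_2$ implies that $x$ is spread. So at least one of $x$ and $Wx$ is spread.

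Let $\{w_i\}$ and $\{w_i'\}$ be orthonormal bases of a $K$-dimensional space of curves, with coordinates related by $W$. Let $f_{il}$ be orthonormal functions of time. Define independent processes

$$
Z=K^{-(r+1)/2}\sum_{i\le K}\zeta_iw_i(s)u_i(T),\qquad
Z'=K^{-(r+1)}\sum_{i,l\le K}\zeta_{il}w_i'(s)f_{il}(T).
$$

Their total variances are $K^{-r}$ and $K^{-2r}$. The process $Z$ needs $K$ terms in the first basis, and $Z+Z'$ needs at most $2K^2$ terms in the second.

Let $X$ be the sum of independent blocks $Z+Z'$ on mutually orthogonal spaces of curves, with sizes $K_1=1$ and $K_{j+1}=4K_j^2$. The blocks before the $j$th need at most $K_j$ terms in all. Hence $\mathcal E_N^*=O(K_j^{-2r})$ for $2K_j\le N<3K_j^2$, and $\mathcal E_N^*=O(K_{j+1}^{-r})$ for $3K_j^2\le N<2K_{j+1}$. So $\mathcal E_N^*=O(N^{-r})$.

Now fix a basis $\Phi$ and a block of large size $K$. Put $x_k=(\langle\phi_k,w_i\rangle)_{i\le K}$, so that $\|x_k\|_2\le1$ and $\sum_k\|x_k\|_2^2=K$. Along $\phi_k$, the eigenvalues for $Z$ are $K^{-r-1}x_{k,i}^2$. Those for $Z'$ are $K^{-2r-2}(Wx_k)_i^2$, each repeated $K$ times. At least one of two cases occurs.

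*Case 1: the indices with $x_k$ spread carry at least half of $\sum_k\|x_k\|_2^2$.* With $N=\lfloor\varepsilon K^2/4\rfloor$ scores, at most $K/4$ indices receive more than $\varepsilon K$ scores. The other spread indices have total squared norm at least $K/4$. The process $Z$ therefore forces $\mathcal E_N(\Phi)\ge\varepsilon K^{-r}/4$.

*Case 2: the indices with $Wx_k$ spread carry at least half.* With $N=\lfloor\varepsilon K^3/8\rfloor$ scores, at most $K/4$ indices receive more than $\varepsilon K^2/2$ scores. For each other index, the retained eigenvalues involve at most $\lceil\varepsilon K/2\rceil\le\varepsilon K$ coordinates. The process $Z'$ therefore forces $\mathcal E_N(\Phi)\ge\varepsilon K^{-2r}/4$.

In both cases $N^{2r/3}\mathcal E_N(\Phi)$ is bounded below by a positive constant independent of $K$. ∎

### Proof for Theorem 5

For a positive trace-class operator $R$, Ky Fan's principle and summation by parts give

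$$
\sum_kk^{2\alpha}\lambda_k(R)\le\sum_aa^{2\alpha}\langle Rp_a,p_a\rangle. \tag{7}
$$

Below, $C$ depends only on $\alpha$ and $\beta$, and $\beta'=\beta/(2\alpha+1)$.

*Upper bound.* Applying (7) to $\Xi$ gives $\lambda_K(\Xi)\le CK^{-2\alpha-1}$ and $\sum_{k\ge K}\lambda_k(\Xi)\le2K^{-2\alpha}$. For real $L>0$, put $R_L=\sum_{b>L}\Sigma_b$. Then $R_L\preceq\Xi$, and (A3.) and (7) give

$$
\sum_{j>J}\lambda_j(R_L)\le(J+1)^{-2\alpha}L^{-2\beta}\qquad\text{for every integer }J\ge0.
$$

Let $Q$ project onto the orthogonal complement of the first $K-1$ functions of $\Phi^\circ$, and put

$$
\Delta(K,L)=\sum_{k\ge K}\sum_{b>L}\mathrm E\langle X,\phi_k\otimes v_b\rangle^2=\operatorname{tr}(QR_LQ).
$$

The $j$th eigenvalue of $QR_LQ$ is at most both $\lambda_K(\Xi)$ and $\lambda_j(R_L)$. So $\Delta(K,L)\le J\lambda_K(\Xi)+(J+1)^{-2\alpha}L^{-2\beta}$. The choices $J=0$ and $J=\lfloor KL^{-2\beta'}\rfloor$ give

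$$
\Delta(K,L)\le\min\{L^{-2\beta},\ CK^{-2\alpha}L^{-2\beta'}\}. \tag{8}
$$

By giving $\phi_k$ the cutoff $L$, we mean retaining the terms $\phi_k\otimes v_b$ with $b\le L$.

Suppose that $\beta'<\alpha$, and fix $\gamma\in(1,\alpha/\beta')$. For an integer $K$, put $L=K^{1/(2\beta')}$. Use the cutoff $L$ for $k<K$, and the cutoff $2^{-i\gamma}L$ for $2^iK\le k<2^{i+1}K$, $i\ge0$. This retains at most $CKL$ terms. By (8), the error is at most

$$
L^{-2\beta}+CK^{-2\alpha}L^{-2\beta'}\sum_{i\ge0}2^{-2i(\alpha-\gamma\beta')}\le CK^{-2\alpha-1}.
$$

Since $KL=K^{(2\alpha+2\beta+1)/(2\beta)}$, this is the stated rate.

Suppose that $\beta'>\alpha$, and fix $\gamma\in(\alpha/\beta',1)$. Use the cutoff $2^{(n-i)\gamma}$ for $2^i\le k<2^{i+1}$, $0\le i<n$, and discard all $k\ge2^n$. This retains at most $C2^n$ terms. By (8), the error is at most

$$
C2^{-2\alpha n}\Big\{1+\sum_{i<n}2^{-2(n-i)(\gamma\beta'-\alpha)}\Big\}\le C2^{-2\alpha n}.
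$$

*Lower bound.* Take $\Gamma=0$. First let $X=\sum_{a\le2N}\lambda_a^{1/2}\zeta_a\,p_a\otimes v_1$, with distinct $\lambda_a\in[\tau,2\tau]$ and $\tau=(2N)^{-2\alpha-1}/2$. This process satisfies (A3.), and $\mathcal E_N(\Phi^\circ)\ge N\tau\asymp N^{-2\alpha}$.

For the second rate, let $K$ be the smallest integer with $KL\ge2N$, where $L=\lceil K^{1/(2\beta')}\rceil$. Put $\tau=K^{-2\alpha-1}/(9^\beta+2)$. Choose an orthonormal basis $w_1,\dots,w_K$ of the span of $p_1,\dots,p_K$ with $\langle w_k,p_1\rangle=K^{-1/2}$ for all $k$. Choose distinct $\lambda_k\in[\tau,2\tau]$.

The operator $\sum_k\lambda_kw_k\otimes w_k-\tau p_1\otimes p_1$ is positive semidefinite. Let $V$ be a zero-mean Gaussian curve with this covariance, independent of the $\zeta_b$, and put

$$
X(s,T)=V(s)v_1(T)+(\tau/L)^{1/2}p_1(s)\sum_{b=2}^{L+1}\zeta_bv_b(T).
$$

The first sum in (A3.) is at most $2\tau K^{2\alpha+1}+\tau(L+1)^{2\beta}\le1$. The marginal covariance is $\sum_k\lambda_kw_k\otimes w_k$, so its eigenfunctions are the $w_k$. Each of their $K$ coefficient processes has $L$ eigenvalues equal to $\tau/(KL)$. A truncation with $N$ scores omits at least half of these. Hence

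$$
\mathcal E_N(\Phi^\circ)\ge\tau/2\asymp N^{-2\beta(2\alpha+1)/(2\alpha+2\beta+1)}.\qquad∎
$$

### Proof for Proposition 1

Let $\omega_1\le\omega_2\le\cdots$ be the numbers $a^{2\alpha}b^{2\beta}$ in increasing order. Counting lattice points gives $\omega_N\asymp N^{2\min(\alpha,\beta)}$ if $\alpha\ne\beta$, and $\omega_N\asymp(N/\log N)^{2\alpha}$ if $\alpha=\beta$.

Apply (7) to $\sum_bb^{2\beta}\Sigma_b$. Its eigenbasis satisfies

$$
\sum_{k,b}k^{2\alpha}b^{2\beta}\,\mathrm E\langle X,\phi_k\otimes v_b\rangle^2\le1.
$$

Retaining the $N$ pairs of smallest weight gives $\mathcal E_N(\Phi^{(\beta)})\le1/\omega_{N+1}$.

Conversely, let $X=(2N\omega_{2N})^{-1/2}\sum\zeta_{ab}\,p_a\otimes v_b$, summed over the $2N$ pairs of smallest weight. This process satisfies (A3.). Any approximation in a fixed $N$-dimensional space loses at least half of its variance, so $\mathcal E_N^*\ge1/(2\omega_{2N})$. ∎

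## References

Adamjan, V. M., Arov, D. Z., and Krein, M. G. (1971). Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mathematics of the USSR-Sbornik*, 15:31–73.

Ali, M. and Nouy, A. (2020). Singular value decomposition in Sobolev spaces: Part II. *Zeitschrift für Analysis und ihre Anwendungen*, 39:371–394.

Chen, K., Delicado, P., and Müller, H.-G. (2017). Modelling function-valued stochastic processes, with applications to fertility dynamics. *Journal of the Royal Statistical Society, Series B*, 79:177–196.

Chen, K. and Müller, H.-G. (2012). Modeling repeated functional observations. *Journal of the American Statistical Association*, 107:1599–1609.

De Lathauwer, L. (2008). Decompositions of a higher-order tensor in block terms, Part II: Definitions and uniqueness. *SIAM Journal on Matrix Analysis and Applications*, 30:1033–1066.

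De Lathauwer, L., De Moor, B., and Vandewalle, J. (2000). A multilinear singular value decomposition. *SIAM Journal on Matrix Analysis and Applications*, 21:1253–1278.

Dũng, D., Temlyakov, V., and Ullrich, T. (2018). *Hyperbolic Cross Approximation*. Birkhäuser.

Fahrbach, M. and Ghadiri, M. (2025). A tight lower bound for the approximation guarantee of higher-order singular value decomposition. arXiv:2508.06693.

Gonchar, A. A. (1972). A local condition of single-valuedness of analytic functions. *Mathematics of the USSR-Sbornik*, 18:151–167.

Greven, S., Crainiceanu, C., Caffo, B., and Reich, D. (2010). Longitudinal functional principal component analysis. *Electronic Journal of Statistics*, 4:1022–1054.

Griebel, M., Harbrecht, H., and Schneider, R. (2023). Low-rank approximation of continuous functions in Sobolev spaces with dominating mixed smoothness. *Mathematics of Computation*, 92:1729–1746.

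Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11:317–333.

Kolda, T. G. (2003). A counterexample to the possibility of an extension of the Eckart–Young low-rank approximation theorem for the orthogonal rank tensor decomposition. *SIAM Journal on Matrix Analysis and Applications*, 24:762–767.

Lynch, B. and Chen, K. (2018). A test of weak separability for multi-way functional data, with application to brain connectivity studies. *Biometrika*, 105:815–831.

Park, S. Y. and Staicu, A.-M. (2015). Longitudinal functional data analysis. *Stat*, 4:212–226.

Peller, V. V. (2003). *Hankel Operators and Their Applications*. Springer.
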